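# The Causal Structure of Random Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datasets often measure small, overlapping parts of a large causal system. We determine what these parts look like when their variables are chosen at random. The system may be any finite directed acyclic graph with latent variables; we assume faithfulness, exact independence information, and no selection bias. We first show that screening off among randomly chosen variables takes place on Markov chains. Two dependent variables can be separated using $s$ variables drawn from $n$ with probability $O(s^2L/n)$, where $L$ is the length of the longest measured Markov chain, and this bound is sharp up to a constant. We then give a sound edge removal rule. From datasets that each contain a common random overlap of $m$ variables and only two of $k$ further random variables, it recovers the equivalence class on all $k$ with probability at least $1-27k^4/m$, whatever the size and density of the system. For $k\ge3$, no method improves on the order $1/m$ in the worst case. Finally, we characterize all priors over equivalence classes that are symmetric in the variables and consistent under marginalization for arbitrarily many variables. They are exactly the mixtures of an explicit family of models, in which each variable is either a point on one of countably many lines or a childless measurement.

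## 1 The Problem in Outline

A large causal system is seldom measured all at once. Each study records a few variables, different studies share some variables and not others, and the list of measurable variables has no fixed end. Danks [4] asked what can be learned by integrating the causal structures of such sets, and gave two rules for removing edges. He set Bayesian methods aside, in part because no principled way was known to carry a distribution over graphs from one variable set to a larger one. We take up both issues:

1. Which overlapping datasets reveal the conditional independences among variables that were never measured together, and how much overlap is needed?
2. Which probability distributions over causal structures can be held simultaneously for all variable sets?

For example, suppose that a survey has a fixed core and a list of rotating questions, and that every two rotating questions, but no three, are asked together. Question 1 asks whether we can decide if *Diet* is independent of *HeartDisease* given *BloodPressure* and *Cholesterol*, when all four rotate. Question 2 asks which priors we may use, if our prior for four variables must be the marginal of our prior for forty, or for four thousand.

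We treat the variables symmetrically, by sampling them at random in Question 1 and by requiring invariance under relabeling in Question 2. Both answers then follow from one fact, proved in Section 3: a random set of variables can separate two others, with appreciable probability, only by interrupting long Markov chains. Section 4 uses this to show that pairs, together with a random overlap whose size does not depend on the system, suffice for almost every small variable set. Section 5 uses it to describe all solutions of Question 2.

Earlier work on Question 1 is mostly deductive. ION [15] and its successors [12,16] search through the graphs consistent with the inputs, without a guarantee on how much those graphs have in common. Tsamardinos et al. [17] predict dependences between variables never measured together from particular four-variable configurations. Closest to our viewpoint, Janzing et al. [9] treat a causal graph as a predictor of the properties of unseen variable sets, and bound its error by VC theory. Their bounds apply once a graph fitting the observed sets has been found. Our rule needs no global graph and runs in polynomial time.

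For Question 2, Claassen and Heskes [2] obtain consistent priors up to a chosen size by marginalizing downward, and Dallaire et al. [3] construct a particular prior over infinite graphs. The Aldous–Hoover theory [1,10], which Jaeger and Schulte [7] apply to relational models, represents any exchangeable structure by unspecified measurable functions. It does not say which functions yield causal structures. Our representation solves that constraint, as was done for partial orders by Janson [8] and for hierarchies by Forman et al. [6]. From this literature we borrow the device of setting aside infinitely many variables as a frame of reference.

Throughout, the data are Markov and faithful to an acyclic graph, there is no selection bias, and independence information is exact. We do not assume sparsity or causal sufficiency. Section 4 concerns the structure of typical small sets, not that of the whole system, and Section 5 concerns priors over structures, not over parameters.

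## 2 Bayes Nets and Their Patterns

### 2.1 The Formalism

Let $G$ be a finite directed acyclic graph (DAG). A subset $V$ of its nodes is *measured*, and the rest are latent. We write $a\perp b\mid T$ for d-separation, which holds for two sets exactly when it holds for each pair of their members. We abbreviate $T\cup\{w\}$ to $T+w$. The set $An(X)$ consists of $X$ and its ancestors. Its *moral graph* is the undirected graph joining two of its nodes when they are adjacent in $G$ or have a common child in $An(X)$. A *trek* is a pair of directed paths with a common source.

The *pattern* $Patt_S$ is the set of d-separations that involve only variables in $S$. It is the equivalence class usually drawn as a partial ancestral graph. Two variables are *adjacent* in $Patt_S$ if no set of other variables in $S$ separates them.

The *projection* $G_S$ is a mixed graph on $S$. It has $u\to v$ if some directed path from $u$ to $v$ has no other node in $S$. It has $u\leftrightarrow v$ if some node outside $S$ has directed paths to $u$ and to $v$ that meet $S$ only at their last nodes. We call this path or trek a *witness* for the edge.

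### 2.2 Standard Facts

- **(F1)** $A\perp B\mid T$ if and only if $T$ separates $A$ from $B$ in the moral graph of $An(A\cup B\cup T)$ [11].
- **(F2)** $a$ and $b$ are d-connected given $T$ if and only if some walk between them has all its colliders, and none of its other nodes, in $T$ [13]. A shortest such walk visits each member of $T$ at most once.
- **(F3)** A pattern is determined by its adjacencies and one separating set for each non-adjacent pair. The orientation rules of the FCI algorithm recover it from these data [18].
- **(F4)** Projections compose, and $G_S$ determines $Patt_S$. Every acyclic mixed graph is the projection of a DAG, obtained by replacing each bidirected edge with a latent common parent [5].

Fix $a,b\in V$, and let $H$ be the moral graph of $An(\{a,b\})$. We say that a set $T$ of other variables *cuts* if it meets every path from $a$ to $b$ in $H$. As in [14], (F1) gives

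$$T\text{ cuts}\iff a\perp b\mid T\cap An(\{a,b\})\iff\text{some subset of }T\text{ d-separates }a,b.\tag{1}$$

## 3 Screening Off and Markov Chains

### 3.1 The Chain Theorem

A *chain* is a sequence of distinct measured variables $x_1,\dots,x_q$ that lie in this order on a directed path and satisfy $x_h\perp x_j\mid x_i$ whenever $h<i<j$. Its members therefore form a Markov chain.

For $\ell\ge1$, a variable $w$ is *$\ell$-interior* for $a,b$ if there is a chain $x_{-\ell},\dots,x_\ell$ in $V\setminus\{a,b\}$ such that $x_0=w$ and

$$\{x_j:|j|<\ell\}\perp\{a,b\}\mid\{x_{-\ell},x_\ell\}.\tag{2}$$

That is, $w$ is the middle of a chain that communicates with $a$ and $b$ only through its ends.

**Theorem 1.** *Let $a,b\in V$, and let $R$ be a uniformly random set of $s$ of the other $n$ measured variables. The probability that $R$ cuts, but its $\ell$-interior members alone do not, is at most*

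$$\frac{25\,s^2\ell}{n-s+1}.$$

Say that $S$ *shows screening off* if two marginally dependent variables in $S$ are non-adjacent in $Patt_S$.

**Corollary 1.** *Let $|V|=N$. If a fraction $\varepsilon$ of the $k$-element subsets of $V$ show screening off, then $V$ contains a chain of length at least $\varepsilon(N-k+1)/(13k^4)$.*

*Proof.* Let $L$ be the greatest length of a chain. No variable is $L$-interior, and the empty set does not cut a dependent pair. Apply Theorem 1 with $\ell=L$ and $s=k-2$ to each of the $\binom k2$ pairs in a random $k$-set. Q.E.D.

Thus conditional independence of any bounded order can be common among dependent variables only if a constant fraction of the system forms a single Markov chain.

### 3.2 Counting Pivots

Suppose that $T$ does not cut. A *pivot* of $T$ is a measured variable $w\notin T\cup\{a,b\}$ such that $T+w$ cuts. Fix a *base path* from $a$ to $b$ in $H-T$, and number the pivots $w_1,\dots,w_p$ along it. We will repeatedly use the following observation.

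**(P)** A path in $H-T$ from $w_i$ to $w_j$ contains every pivot whose index lies between $i$ and $j$. The same holds with $w_0=a$ and $w_{p+1}=b$.

Otherwise, we could splice that path into the base path and avoid a pivot.

The *territory* $K_i$ is the component containing $w_i$ after $T$ and all other pivots are deleted from $H$. By (P), the territories $K_i$ and $K_j$ are disjoint when $|i-j|\ge2$, and the only other pivots that can neighbor $K_i$ are $w_{i-1}$ and $w_{i+1}$.

A variable $t\in T$ *touches* the index $i$ if it has a neighbor in $K_i$. It *bridges* $w_i$ if it touches some index below $i$ and at least three indices above $i$. Our first lemma shows that bridging requires a coincidence.

**Lemma 1.** *Fix a set $T_0$ and a variable $w\notin T_0$. There is at most one $t\notin T_0+w$ such that $w$ is a pivot of $T_0+t$ and $t$ bridges $w$.*

*Proof.* Suppose that $t$ and $t'$ are two such variables, and let $H'=H-(T_0+w)$. The nodes $a$ and $b$ are connected in $H'$: leave the base path at an earlier touched territory, pass through $t$, and rejoin it at a later one. Every path from $a$ to $b$ in $H'$ contains both $t$ and $t'$. Choose one, and assume by symmetry that $t$ comes first on it. Its initial part joins $a$ to $t$ without meeting $t'$, so

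$$\text{every path from }t\text{ to }b\text{ in }H'\text{ contains }t'.\tag{3}$$

Since $T_0+t'$ does not cut, some path from $a$ to $b$ in $H$ avoids it. This path contains $w$; let $\rho$ be the part strictly after $w$. Then $\rho$ lies in $H'$ and avoids $t'$, so by (3) it also avoids $t$.

Now use the pivots and territories of $T_0+t$, with $w=w_i$. By (P), $\rho$ contains $w_j$ for every $j>i$. If $t$ touches such a $j$, we can walk in $H'$ from $t$ through $K_j$ to $w_j$, and then along $\rho$ to $b$. By (3), $t'\in K_j$. But $t$ touches three indices above $i$, and two of them have disjoint territories. Q.E.D.

**Lemma 2.** *If $T$ does not cut, then at most $24(|T|+1)\ell$ of its pivots are neither bridged nor $\ell$-interior.*

*Proof.* By (1) and (F2), there is a connecting walk from $a$ to $b$, given $T\cap An(\{a,b\})$, with at most $|T|$ colliders. All its nodes lie in $An(\{a,b\})$. Skipping its colliders gives a walk in $H-T$, which must contain every pivot. Hence the pivots are covered by at most $2(|T|+1)$ directed paths lying in $H-T$. By (P), each of these paths meets an interval of the pivots, in increasing or decreasing order.

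Mark both ends of each interval. For each $t\in T$, also mark the smallest and the three largest indices that it touches. There are at most $8(|T|+1)$ marks, so at most $24(|T|+1)\ell$ indices lie within distance $\ell$ of a mark. Let $w_i$ be an unbridged pivot with no mark in $[i-\ell,i+\ell]$. We show that it is $\ell$-interior.

No index in $[i-\ell,i+\ell]$ is touched. Indeed, if $t$ touched one, then the smallest index touched by $t$ would lie below this range and the three largest above it, so $t$ would bridge $w_i$.

The pivots $w_{i-\ell-1},\dots,w_{i+\ell+1}$ lie on one directed path. Rename them $x_{-\ell-1},\dots,x_{\ell+1}$ in the direction of that path. For $|j|\le\ell$, the only outside neighbors of the territory of $x_j$ in the whole of $H$ are then $x_{j-1}$ and $x_{j+1}$.

Consequently, the union of the territories with $|j|<\ell$ has only $x_{-\ell}$ and $x_\ell$ as outside neighbors. By (P) it contains neither $a$ nor $b$, so (F1) gives (2).

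Finally, let $-\ell\le h<g<j\le\ell$. The union of the territories of $x_{g+1},\dots,x_j$ excludes $x_h$, and its only outside neighbors are $x_g$ and $x_{j+1}$. The moral graph of $An(x_j)$ is a subgraph of $H$ that omits $x_{j+1}$. In it, $x_g$ therefore separates $x_h$ from $x_j$, and (F1) gives $x_h\perp x_j\mid x_g$. Q.E.D.

*Proof of Theorem 1.* Let $I$ be the set of $\ell$-interior variables, and list $R$ in random order as $r_1,\dots,r_s$. Put

$$T_i=\{r_j:j<i\}\cup\{r_j:j>i,\ r_j\in I\}.$$

Suppose that $R$ cuts and $R\cap I$ does not. Adding the remaining members of $R$ in order, we find an $i$ such that $r_i\notin I$ and $r_i$ is a pivot of $T_i$.

Fix $i$. Given all entries except $r_i$, the set $T_i$ is fixed and $r_i$ is uniform on $n-s+1$ values. By Lemma 2, it is an unbridged pivot outside $I$ with probability at most $24s\ell/(n-s+1)$.

Next fix $j\ne i$. Given all entries except $r_j$, both $r_i$ and $T_i\setminus\{r_j\}$ are fixed. By Lemma 1, the probability that $r_j$ belongs to $T_i$ and bridges the pivot $r_i$ is at most $1/(n-s+1)$. Summing over $i$ and $j$ proves the bound. Q.E.D.

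### 3.3 A Worst-Case Example

Take latent nodes $J_0,\dots,J_q$, with $a\to J_0$ and $J_q\to b$. Join each $J_{i-1}$ to $J_i$ by two parallel directed branches, each carrying $\ell$ measured variables, so that $n=2q\ell$.

If $(x,w,y)$ is a chain, then $y$ lies on the branch of $w$, since otherwise a trek from $x$ to $y$ uses the parallel branch. Hence chains have length at most $\ell+1$, and no variable is $\ell$-interior.

However, $R$ cuts whenever it meets two parallel branches. Let $X$ count the pairs in $R$ that do so. For $s\ge2$ and $s^2\ell\le n$, we have $EX=\binom s2\ell/(n-1)$ and $EX^2=O(EX)$. So $R$ cuts with probability $\Omega(s^2\ell/n)$, and Theorem 1 is sharp up to a constant factor.

## 4 Integrating Patterns through a Random Overlap

Let $M$ and $S$ be disjoint subsets of $V$, with $|M|=m\ge1$ and $|S|=k\ge2$. We are given $Patt_{M+x+y}$ for each pair $x,y\in S$, and we want $Patt_S$.

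### 4.1 An Edge Removal Rule

Fix $a,b\in S$. A variable $d\in M$ *stands in* for $z\in S\setminus\{a,b\}$ if there are two further variables $c,c'\in M$ with

$$c\perp c'\mid z,\qquad c\perp c'\mid d,\qquad\{z,d\}\perp\{a,b\}\mid\{c,c'\}.\tag{4}$$

The last condition can be checked pair by pair, so all of (4) can be read from the inputs.

**Lemma 3.** *If (4) holds, then every path from $a$ to $b$ in $H$ contains both of $z,d$ or neither.*

*Proof.* By symmetry, suppose that the path contains $z$. Let $K$ be the component of $z$ in $H-\{c,c'\}$. By (F1), $K$ contains neither $a$ nor $b$. So the path has a segment between $c$ and $c'$ whose interior contains $z$ and lies in $K$.

Each node of $K$ has a directed path to $a$ or $b$, and this path must meet $c$ or $c'$. Thus $K\subseteq An(\{c,c'\})$. Each edge of the segment has an end in $K$. If the edge arises from a common child, that child neighbors this end, and so lies in $K\cup\{c,c'\}$. Hence the segment lies in the moral graph of $An(\{c,c'\})$. Since $c\perp c'\mid d$, it contains $d$. Q.E.D.

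**Edge Removal Rule.** Suppose that $D\subseteq M$ is an inclusion-minimal set with $a\perp b\mid D$, and that each $d\in D$ stands in for some $z_d$. Then $a\perp b\mid\{z_d:d\in D\}$, and so $a$ and $b$ are non-adjacent in $Patt_S$.

To verify the rule, note that $D$ cuts by (1), and that by minimality each $d\in D$ lies on some path from $a$ to $b$ in $H$. By Lemma 3, the $z_d$ lie in $An(\{a,b\})$ and together cut. Now apply (1) again.

### 4.2 A Toy Example

Let the graph consist of two paths $a\to c_i\to d_i\to z_i\to c_i'\to b$, for $i=1,2$. Let $S=\{a,b,z_1,z_2\}$, and let $M$ contain the other six variables. Then $d_i$ stands in for $z_i$, and the dataset on $M+a+b$ shows that $a\perp b\mid\{d_1,d_2\}$. The rule concludes that $a\perp b\mid\{z_1,z_2\}$, although no dataset contains even three of these four variables.

### 4.3 Stand-In Algorithm

*Inputs:* for each pair $x,y\in S$, any graph whose pattern on $M+x+y$ is $Patt_{M+x+y}$.

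*Output:* an estimate of $Patt_S$.

1. Form the complete graph over $S$.
2. For each pair $a,b\in S$, find all variables in $M$ that stand in for some member of $S\setminus\{a,b\}$. If a subset of them (possibly empty) separates $a$ and $b$, choose a minimal one, apply the rule, and record the resulting separating set.
3. Orient the remaining edges by the FCI rules.

Step 2 requires $O(k^3m^3)$ d-separation checks. By (1), applied in the input graph, a minimal separator can be found by restricting to ancestors of $a,b$ and deleting variables one at a time. The adjacencies and separating sets are therefore computed in time polynomial in the size of the inputs.

### 4.4 Error Analysis

**Theorem 2.** *Let $M$ and $S$ be uniformly random disjoint subsets of $V$, of sizes $m$ and $k$.*

*(i) For every DAG, each edge removal made by the algorithm is correct, and the algorithm returns $Patt_S$ with probability at least $1-27k^4/m$.*

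*(ii) For every $k\ge3$, every $m$, and every method that receives these input patterns, there is a DAG on which the method fails with probability at least $1/(100m)$.*

*Proof.* (i) Section 4.1 shows that the removals are correct. By (F3), it remains to bound the probability that a removal is missed.

Condition on $M\cup S$, and regard all other variables as latent. Condition also on the variables $a,b$ in two given positions of a random listing of $S$. Then $R=S\setminus\{a,b\}$ is a random set of $s=k-2$ out of $n=m+s$ variables. For each 2-interior variable $z$, fix a chain $x_{-2},\dots,x_2$ as in (2), and designate $c=x_{-2}$, $d=x_1$ and $c'=x_2$. These satisfy (4).

By Theorem 1, the probability that $R$ cuts but its 2-interior members do not is at most $50s^2/m$. The probability that one member of $R$ is designated by another is at most $3s^2/m$. If neither event occurs and $R$ cuts, then its 2-interior members have stand-ins in $M$. These cut by Lemma 3, and the edge is removed. The total failure probability is at most $\binom k2\,53s^2/m\le27k^4/m$.

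(ii) Take a latent node with $mh$ childless measured children, forming a set $A$. From the same node, start $m$ disjoint directed paths $C_1,\dots,C_m$, each of $h$ measured variables. Give the last node of $C_j$ a set $B_j$ of $h$ childless measured children. Finally, toss a fair coin for each $a\in A$ and $b\in\bigcup_jB_j$, and on heads give this pair its own latent common parent.

Consider the event that, for some $j$, the first three variables in a random listing of $S$ are $a\in A$, $z\in C_j$ and $b\in B_j$, while $M$ misses $C_j$. As $h\to\infty$, its probability tends to

$$\frac1{27m}\Bigl(1-\frac1{3m}\Bigr)^m\ge\frac2{81m}.$$

On this event, $a\perp b\mid z$ exactly when the coin for $a,b$ shows tails. But this coin affects no input pattern. Only $M+a+b$ contains both variables, and its projection has $a\leftrightarrow b$ in either case, through $C_j$. So the method fails with conditional probability at least $1/2$. Taking $h$ large and averaging over the coins yields the required DAG. Q.E.D.

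In particular, for $m\ge27k^4/\varepsilon$, one random overlap serves an expected fraction $1-\varepsilon$ of all $k$-sets outside it. Pairs cannot be dispensed with: if independent coins decide which pairs of childless variables share a latent parent, then only a dataset containing a pair carries information about its coin.

No purely deductive method can offer the guarantee in (i). Consider $a\to z\to b$, together with a complete DAG on $M$ whose members are children of all three. With $S=\{a,z,b\}$, this graph gives the same inputs as a complete DAG. So when the true graph is complete, the inputs never entail $Patt_S$.

## 5 Coherent Priors

A *prior* is a sequence $\Pi=(\Pi_n)_{n\ge1}$, where $\Pi_n$ is a distribution over the patterns on $\{1,\dots,n\}$. It is *coherent* if each $\Pi_n$ is invariant under relabeling and is the marginal of $\Pi_{n+1}$.

A coherent prior supplies the operation that Danks found missing. Beliefs about $Patt_S$ extend to a larger set $V$ through the conditional distribution of $Patt_V$ given $Patt_S$, and adding still more variables does not change the result on $V$. We now find all such priors.

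### 5.1 Line Models

A *projective family* assigns an acyclic mixed graph $G_F$ to each finite subset $F$ of some set, in such a way that $G_F$ is the projection of $G_{F'}$ whenever $F\subseteq F'$.

A *network* has the points $(j,t)\in\mathbb N\times(0,1)$, where $j$ names a line and $t$ is a time. A point is *rational* if its time is. The network also has a set of *links*, each going from a rational point to a later rational point. A directed path is a finite concatenation of links and forward segments of lines.

Projections onto finite sets of points are defined by witnesses, as before. Any finitely many paths lie in a finite DAG, obtained by keeping the relevant points and links and joining consecutive kept points on each line. Hence the projections form a projective family, and facts about finitely many paths in a DAG carry over.

A variable can have one of two kinds of *type*:

- A *site* is a point of the network.
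- A *probe* is a sequence $(P^r,Q^r)_{r\ge1}$ of pairs of finite sets of rational points.

A *line model* consists of a network, a measurable map $\theta$ from $[0,1]$ to types under which each individual site has probability zero, and a symmetric measurable function $\omega:[0,1]^2\to[0,1]$. It generates a pattern on $n$ variables as follows.

1. Draw independent uniform $U_1,\dots,U_n$, and give variable $i$ the type $\theta(U_i)$.
2. Place each site variable at its point, and make each probe variable a new childless node. Join probes $i,j$ by $i\leftrightarrow j$, independently with probability $\omega(U_i,U_j)$.
3. At *stage* $u$, give each probe $i$ the edges $p\to i$ for $p\in\bigcup_{r\ge u}P_i^r$, and $q\leftrightarrow i$ for $q\in\bigcup_{r\ge u}Q_i^r$.
4. Project onto the $n$ variables. The projection can only lose edges as $u$ grows, so it is eventually constant. Return the pattern of this limit.

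For example, sites on a single line give a randomly ordered Markov chain. Probes with empty sets give a random bidirected graph. Probes whose parents converge to random points of a line act as noisy measurements of that line. The limit over stages also lets a probe measure the far end of an infinite branching system of lines.

**Theorem 3.** *A prior is coherent if and only if it is a mixture of priors generated by line models.*

There are no compatibility conditions among the network, $\theta$ and $\omega$. Each choice generates a projective family whose distribution is invariant under relabeling, and mixing preserves coherence. This proves the "if" direction. The converse needs two more lemmas.

### 5.2 Wires and Networks

In a projective family, the *wire* $W(c,c')$ is the set of $w$ for which $(c,w,c')$ is a chain. Write $x<y$ if $x$ is a proper ancestor of $y$. Given $c<w<c'$,

$$w\in W(c,c')\iff\text{every directed path from an ancestor of }w\text{ to }c'\text{ contains }w.\tag{5}$$

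Indeed, a shortest connecting walk given $w$ is either one trek avoiding $w$ or two treks colliding at $w$. In both cases, the last trek contains a path that violates the right side. Conversely, a violating path from $p$, together with paths from $c$ and $p$ to $w$, forms a connecting walk.

All members of a wire lie on any directed path from $c$ to $c'$, so the wire is linearly ordered by $<$. Extending paths to $c'$ in (5) gives:

**(W)** If $x<y$ lie on one wire, then every directed path from an ancestor of $x$ to $y$ contains $x$.

**Lemma 4.** *Let $W$ be a wire and $F$ a finite set. Then $W\setminus F$ splits into finitely many intervals, on each of which $G_{F+x}$ is constant apart from the name of $x$.*

*Proof.* We bound the number of changes in terms of $|F|$, so it suffices to work in a finite DAG. Along $W$, the set of ancestors of $x$ in $F$ grows and the set of its descendants in $F$ shrinks. Both are constant on each of at most $2|F|+1$ intervals. For $x<y$ in one interval, no directed path from $x$ to $y$ meets $F$.

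Compare $G_{F+x}$ with $G_{F+y}$, and let $f\in F$. Clearly $f\to x$ implies $f\to y$, and $y\to f$ implies $x\to f$. Also $f\leftrightarrow x$ implies $f\leftrightarrow y$, because the path from the source to $f$ avoids $x$, and hence avoids $y$ by (W). So each edge at the moving variable changes at most once per interval.

An edge of $G_F$ is absent from $G_{F+x}$ exactly when all its witnesses contain $x$. If a witness contains $x$ and $y$, and $x<w<y$ in $W$, then its source is an ancestor of $w$, and it contains $w$ by (W). So each such edge is absent on a single interval. Q.E.D.

**Lemma 5.** *Every projective family over a countable set $A$ consists of the projections of a network, with the members of $A$ at distinct rational points.*

*Proof.* Let $A_r$ be the first $r$ members of $A$. Choose a DAG $D_r$ with projection $G_{A_r}$, and fix a topological order on it. List one *task* for each member of $A$ and one for each edge of each $G_F$, placing the latter after the tasks for the members of $F$. In $D_r$, perform the tasks in order until one mentions a variable outside $A_r$. We maintain a family of disjoint directed paths, called lines, and a set of edges, called links.

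The task for $x\in A$ makes $x$ a one-node line, unless it already lies on a line.

The task for an edge of $G_F$ chooses a witness and treats each of its one or two directed paths $\pi$ in turn. Deleting $F$ from the current lines leaves subpaths, which we call gaps. Follow $\pi$, but on entering a gap, run along it to the last node of $\pi$ in that gap, and resume $\pi$ there. By acyclicity, this never requires moving backward. The new path has the same ends, gains no node of $F$, and visits each gap at most once. Divide it into *stretches*: its ends in $F$, its visits to gaps, and its maximal subpaths that meet no line. Make each stretch of the last kind a new line, and each edge between consecutive stretches a link.

By induction, the number of stretches in a given task is bounded independently of $r$. Name the ends of stretches by task and position, and name the members of $A$ by themselves. By a diagonal argument, pass to a subsequence of $r$ along which the following are eventually constant:

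- the number of stretches of each path in each task;
- for each two names, whether they denote the same node, whether they share a line, whether they are linked, and which comes first.

In the limit we obtain a countable linearly ordered set, divided into lines, with forward links. Embedding its order in the rationals of $(0,1)$ gives a network.

Each edge of $G_F$ has a witness in this network, supplied by its task. Conversely, a witness in the network uses links only at named points, and the source of a trek can be advanced to the named point where its two paths part. That witness therefore depends on finitely many relations among names, including those saying that it avoids $F$. These hold in $D_r$ for all large $r$ in the subsequence, so the edge belongs to $G_F$. Q.E.D.

### 5.3 Constructing the Representation

Let $\Pi$ be coherent. We prove the converse direction of Theorem 3 in five steps.

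**Step 1: Pass from patterns to graphs.** Draw a pattern from $\Pi_n$, choose a mixed graph having that pattern, and relabel it uniformly at random. Along a subsequence of $n$, the distribution of its projection onto $\{1,\dots,k\}$ converges for every $k$. The limits define an exchangeable random projective family $(G_F)$ whose patterns have distribution $\Pi$.

Index this family by the disjoint union of $\mathbb N$ and a countably infinite set $A$ of *anchors*. Let $A_r$ be the first $r$ anchors. Exchangeability has two consequences, each holding almost surely.

- **(E1)** If a property of $w$ is defined symmetrically in the variables outside a finite set $F$, and it holds for only finitely many $w\notin F$, then it holds for none. This is because infinitely many finite sets of any given positive size are equally likely to be the set where it holds.
- **(E2)** If some tuple outside $F$ forms a given graph with $F$, then some tuple of anchors outside $F$ does. The two events have equal probability, and one contains the other.

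By (E1), no wire has a first or a last member, and no member has an immediate successor. By (E2), a wire therefore contains anchors below and above each of its members, and between any two.

**Step 2: Make the variables off the wires childless.** Call a variable *wired* if it lies on some wire. Fix $a,b$ and a finite set $R$. Apply Theorem 1, with $\ell=1$, to larger and larger finite sets of variables containing them. By exchangeability we may treat $R$ as random, and the bound tends to zero. Thus, almost surely, whenever a subset of $R$ separates $a$ and $b$, some set of wired members of $R$ does.

Now give each unwired variable a new child, with no other parent and no children. Measure this child in place of the original, which becomes latent. The result is again an exchangeable projective family.

Its patterns are unchanged. Separation by a set of wired variables is clearly unaffected, and by (1), childless variables are never needed in a separator. Hence the old and new patterns have the same adjacencies, and a common separating set for each non-adjacent pair. By (F3), they are equal.

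Wired variables also remain wired. If $w$ lies on a wire, choose $x<w<y$ on that wire. By (W) and (5), $(x,w,y)$ is a chain, and none of its members was replaced. From now on we use the new family, in which every unwired variable is childless.

**Step 3: Define the model.** For $i,j\in\mathbb N$, define the *record* $\rho_i=(G_{A_r+i})_{r\ge1}$. Let $e_{ij}=1$ if $i\leftrightarrow j$ belongs to $G_{A_r+i+j}$ for every $r$, and let $e_{ij}=0$ otherwise.

These form a jointly exchangeable array with values in standard Borel spaces. By the Aldous–Hoover theorem [10, Theorem 7.22], we may write

$$\rho_i=f(\alpha,U_i),\qquad e_{ij}=g(\alpha,U_i,U_j,U_{ij}),$$

where $\alpha$, the $U_i$ and the $U_{ij}=U_{ji}$ are independent and uniform, and $g$ is symmetric in its middle arguments. Condition on $\alpha$. For almost every value, all the preceding almost sure statements still hold. It suffices to show that the conditional distribution of the graphs on $\mathbb N$ is generated by a line model.

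The records are now independent, and each determines the family on $A$, so that family is deterministic. Represent it by a network, using Lemma 5. Let $\omega(x,y)=\int_0^1 g(\alpha,x,y,v)\,dv$. By (E2), a variable is wired exactly when it lies on a wire between two anchors, and this is determined by its record. We assign types as follows.

An unwired variable $z$ becomes a probe. Its sets $P^r$ and $Q^r$ are its parents and its bidirected neighbors in $G_{A_r+z}$.

For a wired variable $w$, choose the first pair of anchors $c,c'$, in a fixed enumeration, with $w\in W(c,c')$. The anchors of this wire lie in order on a directed path of the network from $c$ to $c'$. Those below $w$ have no last member. Since the path has finitely many segments, they eventually lie on one segment and converge to a point of it. Let that point be the site of $w$.

Both assignments are measurable functions of the record. Two variables that use the same pair $c,c'$ receive different sites, since anchors of the wire lie between them. If some site had positive probability, then infinitely many variables would receive it through the same pair. So every site has probability zero, and we have a line model.

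Let $G^*$ be the projective family that this model defines on the points of the network and the probes, using the $e_{ij}$ as edges between probes. We show that, almost surely, $G^*_F=G_F$ for every finite $F\subseteq A\cup\mathbb N$.

**Step 4: Check sets of anchors and probes.** Let $F\subseteq A$ be finite, and let $Z\subseteq\mathbb N$ be a finite set of unwired variables. Because these are childless, projecting one of them out simply deletes it. Choose a stage $u$ so large that $F\subseteq A_u$, the model's projection onto $F\cup Z$ has stabilized, and two members $z,z'$ of $Z$ are joined in $G_{A_u\cup Z}$ only if $e_{zz'}=1$.

Every edge of $G_{A_u\cup Z}$ then belongs to the model's projection onto $A_u\cup Z$ at stage $u$. Hence $G_{F\cup Z}\subseteq G^*_{F\cup Z}$.

For the reverse inclusion, choose $v\ge u$ so that $G^*_{F\cup Z}$ has witnesses using only probe edges from levels $u\le r\le v$, besides the edges $e_{zz'}$. It is then the projection of the graph on $A_v\cup Z$ formed from these edges and $G_{A_v}$. Let $D$ be the DAG obtained from $G_{A_v\cup Z}$ as in (F4). Each edge just listed has a witness in $D$ whose interior avoids $F\cup Z$. For a probe edge of level $r$, this holds because $F\subseteq A_r$ and the members of $Z$ are childless. Substituting these witnesses gives $G^*_{F\cup Z}\subseteq G_{F\cup Z}$.

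**Step 5: Replace wired variables by anchors.** Let $w\in\mathbb N$ be wired, with chosen pair $c,c'$, and let $F$ be a finite set of other variables. We claim that almost surely, for all anchors $x<w$ of $W(c,c')$ sufficiently close to $w$,

$$G_{F+w}=G_{F+x}\qquad\text{and}\qquad G^*_{F+w}=G^*_{F+x},\tag{6}$$

apart from the renaming of $w$ as $x$.

For the first equality, take the maximal intervals in Lemma 4. Only finitely many variables can be first in their interval, so by (E1) none is. Hence the interval of $w$ contains all sufficiently close anchors below $w$.

For the second, we first check that the site $p$ of $w$ lies on the network's own wire between $c$ and $c'$. Almost surely $p$ is irrational, so no link ends there. Any proper ancestor of $p$ is therefore an ancestor of all sufficiently close anchors $x<w$ of the wire. By (5), each directed path from that ancestor to $c'$ contains all these anchors. Being a finite union of closed segments, it also contains their limit $p$. So $p$ lies on the wire, again by (5).

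Now apply Lemma 4 to $G^*$. In each of its finitely many intervals, at most one point can be a limit from below of wire anchors that all lie outside the interval. These exceptional points depend only on $c,c'$ and on the types and coins of the variables in $F$. The type of $w$ is independent of those, and each site has probability zero. So $p$ is almost surely not exceptional, which proves (6).

By (6), we may replace the wired members of $\mathbb N$ in any finite set by anchors, one at a time, without changing either graph. Step 4 then gives $G^*_F=G_F$. Averaging over $\alpha$ expresses $\Pi$ as a mixture of priors generated by line models. Q.E.D.

One consequence is that a single number controls whether a coherent prior allows any screening off at all.

**Corollary 2.** *If a coherent prior gives probability zero to the pattern of $1\to2\to3$, then for every $n$ it is concentrated on the patterns of purely bidirected graphs.*

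*Proof.* Almost surely no variable is wired, so after Step 2 every variable is childless. Q.E.D.

## 6 Conclusion

A large Bayes net can have a very complicated independence structure, but little of that complexity is visible in a small random set of its variables. Apart from a sharply bounded exception, the variables that screen off lie inside Markov chains. Such variables have close substitutes, which is why a random overlap can stand in for conditioning sets that were never measured. In the limit, the chains become the lines on which every coherent prior is built.

Several questions remain. Theorem 1 is sharp and Theorem 2 has the optimal dependence on the overlap, but we do not know the best power of $k$ in Theorem 2. We have not determined which line models admit a coherent prior over faithful parameters as well. Finally, our results use exact independence. A finite-sample version would need to distinguish screening off from weak dependence, and would require quantitative assumptions about the generating process.
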